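# Two objectives suffice for bilevel programs with linear vector optimization lower level

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel programming; Multiple objective programming; Efficient set; Representability; Computational complexity

## Abstract

We consider bilevel programs in which the leader chooses a point of a polytope and thereby shifts the right-hand side of a linear multi-objective program, whose feasible set stays nonempty and bounded. We prove that a follower with $r$ objectives and $p$ constraints can be replaced by one with two objectives, auxiliary variables and $O(p^2+r)$ constraints. For every decision of the leader, the new efficient set projects exactly onto the original efficient, or weakly efficient, set. For rational data the construction takes polynomial time.

We then determine all reaction maps of such followers, up to projection. They are the maps $S$ whose graph is a finite union of polytopes and which satisfy $S(x)=g(x,[0,1])$ for a continuous $g$. Finally, the pessimistic problem with rational linear data is shown to be $\Sigma_2^p$-complete, already with one leader variable and two objectives.

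## 1. Introduction

In a bilevel program, a leader fixes a decision $x$ and a follower answers by solving an optimization problem that depends on $x$. A follower with several objectives has in general a whole set of rational answers. Even for linear data, this set is nonconvex and is known only implicitly.

The problem studied in this paper is
$$(P)\qquad \operatorname*{Min}_{x\in X,\ y\in\mathscr E(x)}F(x,y),$$
where $X\subset\mathbb R^n$ is a polytope and $\mathscr E(x)$ is the set of efficient, or of weakly efficient, solutions of
$$MOP(x)\qquad \operatorname*{Min}_{y\in Y(x)}Cy,\qquad Y(x)=\{y\in\mathbb R^m: Ax+By\le b\}.$$
Here $C$ has $r$ rows and $B$ has $p$ rows, sign constraints included. We suppose that $Y(x)$ is nonempty and bounded for $x\in X$, and we call $\mathscr E$ the *reaction map*.

Bonnel and Morgan (2006) treated vector lower levels by an exterior penalty. For the linear lower level above, Ankhili and Mansouri (2009) expressed weak efficiency by the vanishing of a concave marginal function and used that function as an exact penalty. Calvete and Galé (2011) showed that the feasible set is a union of faces of the constraint polyhedron. These works take the reaction map as given. We ask which reaction maps can occur, and what each further objective adds.

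The second question has a long history. Gal and Leberling (1977) remove redundant objectives. Ehrgott and Nickel (2002) decide efficiency through subproblems with at most $m+1$ objectives. Löhne and Weißing (2016) replace a polyhedral ordering cone in $\mathbb R^q$ by $q+1$ objectives. Fülöp (1993) writes a scalar linear bilevel program as an optimization problem over an efficient set with at most $n+2$ objectives. In each case the remaining number of objectives grows with the instance.

On the other hand, a single parameter can produce exponentially many breakpoints (Murty, 1980). Linear bilevel programming is NP-complete with a single leader variable (Sugishita and Carvalho, 2025; Ketkov and Prokopyev, 2025). This last result makes the decision problems equivalent, but it does not reproduce the feasible set or the reaction map of a given instance.

On the first question, Hempel et al. (2013) obtain every continuous piecewise affine *function* from a parametric linear program. Basu et al. (2021) identify the projected *feasible sets* of linear bilevel programs with coupling constraints as the finite unions of polyhedra. To our knowledge, no description of the set-valued reaction maps of multi-objective followers has been given.

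We prove three results. Auxiliary follower variables are allowed in all of them.

1. Every follower is reproduced exactly by a follower with two objectives and at most $2p^2+13p+r+2$ constraints (Theorem 3.1). The whole reaction map is preserved, so the replacement is valid for every $F$, and for optimistic and pessimistic leaders alike. In $(P)$ the leader's variables can be absorbed as well (Theorem 3.2).
2. A set-valued map $S$ is a projected reaction map if and only if its graph is a finite union of polytopes and $S(x)=g(x,[0,1])$ for some continuous $g$ (Theorem 4.1). The last condition cannot be replaced by continuity and connectedness of the values.
3. For rational linear data, the pessimistic problem is $\Sigma_2^p$-complete, already for $n=1$ and $r=2$, whereas it belongs to NP for $r=1$ (Theorem 5.1).

Section 2 collects the tools. Section 3 gives the reduction to two objectives, and Section 4 characterizes the reaction maps. Section 5 deals with a linear upper level.

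## 2. Preliminaries and representable maps

The following assumptions hold throughout.

$(H_1)$ For every $x\in X$, the set $Y(x)$ is nonempty and bounded.

$(H_2)$ The set $X$ is a nonempty polytope, possibly a point.

Then $Z=\{(x,y):x\in X,\ y\in Y(x)\}$ is a polytope. We write $s(x,y)=b-Ax-By$ for the slack vector, $e$ for a vector of ones and $\|\cdot\|$ for the maximum norm. PL means continuous and piecewise affine.

**Definition 2.1.** A point $y\in Y(x)$ is *weakly efficient* if no $y'\in Y(x)$ satisfies $Cy'<Cy$. It is *efficient* if no $y'\in Y(x)$ satisfies $Cy'\le Cy$ and $Cy'\ne Cy$. In either case, such a $y'$ is said to *dominate* $y$.

Every statement about $\mathscr E$ below holds for both notions.

**Definition 2.2.** A map $S:X\rightrightarrows\mathbb R^k$ is *$r$-representable with size $q$* if there is a follower satisfying $(H_1)$, with $r$ objectives and at most $q$ inequalities, such that for every $x\in X$ the set $S(x)$ is the projection of its reaction set on $k$ fixed coordinates.

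The first lemma is a form of the well-known face property of efficient sets.

**Lemma 2.1.** *Let $(x,u),(x',y)\in Z$ with $u\in\mathscr E(x)$. If $s(x',y)\le Ms(x,u)$ for some $M>0$, then $y\in\mathscr E(x')$. Consequently, the graph of $\mathscr E$ is a union of faces of $Z$.*

**Proof.** Suppose that $y'\in Y(x')$ dominates $y$, and put $u'=u+(y'-y)/M$. Then
$$s(x,u')=s(x,u)+\big(s(x',y')-s(x',y)\big)/M\ge0 .$$
So $u'\in Y(x)$ dominates $u$, a contradiction.

For the last assertion, let $J$ be the set of zero entries of $s(x,u)$. Each point of the face $\{(x',y)\in Z:s_J(x',y)=0\}$ satisfies the hypothesis for some $M$. □

**Definition 2.3.** A *chain* over a polytope $\Theta$ is a finite sequence of lexicographic linear programs, called blocks. Each block has its own variables, some of which are its outputs. Its matrix and objectives are constant. Its right-hand side is affine in $\theta\in\Theta$ and in the outputs of earlier blocks. When the blocks are solved in order, for any $\theta\in\Theta$, we require that:

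(i) every block has a nonempty bounded feasible set;

(ii) every block except the last has uniquely determined optimal outputs.

The chain *computes* the map sending $\theta$ to the set of optimal outputs of the last block.

The next lemma is an exact penalization whose parameter is independent of $\theta$. The aggregation argument in its proof is that of Sugishita and Carvalho (2025, Lemma 6).

**Lemma 2.2.** *A map computed by a chain with $q$ inequalities in total is 1-representable with size $q$. For rational data, the representation can be found in polynomial time.*

**Proof.** Impose all the constraints together, and list the objectives $c_1,\dots,c_l$ in the order of the blocks. The joint system is feasible. It is block triangular and each block has a trivial recession cone, so it is bounded.

Optimal solutions of the first $j$ blocks always extend to a solution of the joint system, by solving the later blocks in order. By induction on $j$, the lexicographic minimizers are therefore the points at which every block is optimal.

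For any $\theta$, the cone of feasible directions at a feasible point is determined by the active rows. Hence only finitely many such cones occur. Fix a finite generating set for each of them, and put $c=\sum_j\mu^{l-j}c_j$. For large $\mu$ and every generator $d$, the sign of $c^{\mathrm T}d$ is the lexicographic sign of $(c_1^{\mathrm T}d,\dots,c_l^{\mathrm T}d)$. For either criterion, a point is optimal exactly when no generator of its cone has negative sign. So the two criteria have the same minimizers.

For rational data, the generators can be taken integral and bounded by subdeterminants of the scaled matrix. Hadamard's inequality then gives a suitable $\mu$ of polynomial encoding length. □

**Remark 2.1.** The maximum of two bounded quantities $a_1,a_2$ is the output of the block $\min\{a:a\ge a_1,\ a\ge a_2,\ a\le R\}$, for large $R$. The minimum is treated in the same way. Every PL function on a polytope is a maximum of minima of affine functions (Ovchinnikov, 2002), so it is computed by a chain.

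**Lemma 2.3.** *Let $\Phi:X\times[0,1]\rightrightarrows\mathbb R^k$ be 1-representable with size $q$. Then*
$$x\mapsto\bigcup_{t\in[0,1]}\Phi(x,t)$$
*is 2-representable with size $q+2$, by a follower whose efficient and weakly efficient sets coincide. For rational data, this follower can be found in polynomial time.*

**Proof.** Let $\Phi$ be represented by
$$v(x,t)=\min\{c^{\mathrm T}w:A'x+a't+B'w\le b'\}.$$
By duality, $v$ is the maximum of the functions $\gamma^{\mathrm T}(A'x+a't-b')$ over the vertices $\gamma$ of $\{\gamma\ge0:B'^{\mathrm T}\gamma=-c\}$. Choose $K$ larger than every $|\gamma^{\mathrm T}a'|$. In the rational case, Cramer's rule gives such a $K$ of polynomial length.

Let the follower choose $(t,w)$, subject to the same inequalities and $0\le t\le1$, with the objectives
$$c^{\mathrm T}w+Kt\qquad\text{and}\qquad c^{\mathrm T}w-Kt .$$
If $c^{\mathrm T}w>v(x,t)$, both objectives can be strictly decreased.

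Suppose that $c^{\mathrm T}w=v(x,t)$, and let $(t',w')$ be feasible. If $t'>t$, then
$$c^{\mathrm T}w'+Kt'\ge v(x,t')+Kt'>v(x,t)+Kt .$$
If $t'<t$, the second objective is strictly worse for the same reason. If $t'=t$, neither objective is better. Hence both reaction sets equal the set of feasible $(t,w)$ with $c^{\mathrm T}w=v(x,t)$. □

## 3. Reduction of the problem (*P*) to two objectives

By Lemma 2.3, it is enough to sweep $\mathscr E(x)$ by convex sets that depend on one scalar $t$ and are computed by a small chain. The sweep must cover the efficient faces entirely and must never leave $\mathscr E(x)$. These faces may be exponentially many, and they shrink or disappear as $x$ moves.

We move a point through a centre of every face of $Y(x)$, retract it onto $\mathscr E(x)$, and then enlarge it inside its own face. Choose $R>0$ that bounds all slacks on $Z$ and the diameters of all the sets $Y(x)$.

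**Algorithm 3.1** (a chain over $X\times[0,1]$).

*Step 1 (pattern).* Put $t_1=t$. For $i=1,\dots,p$, compute
$$\omega_i=\max\{3t_i-1,0\}-\max\{3t_i-2,0\},\qquad t_{i+1}=3t_i-2\omega_i .$$

*Step 2 (centre).* For $i=1,\dots,p$, minimize $(\varepsilon,\,B_ia,\,a_1,\dots,a_m)$ lexicographically, where $B_i$ is the $i$th row of $B$, subject to
$$0\le s(x,a)\le R\omega+\varepsilon e,\qquad 0\le\varepsilon\le R .$$
Call the output $a^i$, and put $z=(a^1+\dots+a^p)/p$.

*Step 3 (retraction).* Minimize $(\ell,\,\delta,\,u_1,\dots,u_m)$ lexicographically subject to
$$u\in Y(x),\quad Cu+\tau e\le Cz,\quad \tau\ge0,\quad -\delta e\le u-z\le\delta e,\quad\delta\le R .$$
Here $\ell=-\tau$ for weak efficiency, and $\ell=e^{\mathrm T}Cu$ for efficiency. The output is $u$.

*Step 4 (enlargement).* With the zero objective, output
$$\Phi(x,t)=\{y:\ 0\le s(x,y)\le p\,s(x,u)\}.$$

Step 1 is the ternary digit map used by Sugishita and Carvalho (2025). The first stage of Step 3 is the program defining the penalty $h(x,z)$ of Ankhili and Mansouri (2009) in the weak case, and the efficiency test of Benson (1978) in the other.

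**Lemma 3.1.** *For $z\in Y(x)$, the output $u$ of Step 3 belongs to $\mathscr E(x)$. If $z\in\mathscr E(x)$, then $u=z$.*

**Proof.** The point $(u,\tau,\delta)=(z,0,0)$ is feasible, and the constraints involving $\delta$ do not restrict $u$. A point dominating an optimal $u$ would allow a smaller value of $\ell$. Hence $u\in\mathscr E(x)$.

If $z\in\mathscr E(x)$, then $(z,0,0)$ minimizes $\ell$. The second objective then forces $\delta=0$, that is, $u=z$. □

**Theorem 3.1.** *Under $(H_1)$ and $(H_2)$, the reaction map $\mathscr E$ is 2-representable with size $2p^2+13p+r+2$. The efficient and weakly efficient sets of the new follower coincide. For rational data, the new follower can be computed in polynomial time.*

**Proof.** We first check that Algorithm 3.1 is a chain. On the three thirds of $[0,1]$, the number $t_{i+1}$ equals $3t_i$, $2-3t_i$ and $3t_i-2$, respectively. Hence every $t_i$ and $\omega_i$ lies in $[0,1]$. The blocks of Step 2 are feasible with $\varepsilon=R$, and $z\in Y(x)$ by convexity. Step 3 is feasible at $(z,0,0)$, and Step 4 is feasible at $y=u$. All feasible sets are bounded. The outputs of Steps 2 and 3 are unique, because their coordinates appear among the objectives.

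We claim that
$$\mathscr E(x)=\bigcup_{t\in[0,1]}\Phi(x,t)\qquad\text{for all }x\in X. \tag{3.1}$$
By Lemma 3.1 we have $u\in\mathscr E(x)$. Lemma 2.1 with $M=p$ gives $\Phi(x,t)\subset\mathscr E(x)$.

Conversely, let $y\in\mathscr E(x)$. Put $\kappa_i=1$ if $s_i(x,y)>0$, and $\kappa_i=0$ otherwise. For $t=\sum_i2\kappa_i3^{-i}$, Step 1 returns $\omega=\kappa$. The face
$$Y_\kappa=\{a\in Y(x):s_i(x,a)=0\text{ whenever }\kappa_i=0\}$$
contains $y$, and it lies in $\mathscr E(x)$ by Lemma 2.1.

Since $Y_\kappa$ is nonempty, Step 2 attains $\varepsilon=0$. Thus $a^i$ maximizes $s_i(x,\cdot)$ over $Y_\kappa$. It follows that $z\in Y_\kappa$, and Lemma 3.1 gives $u=z$. For every $i$,
$$s_i(x,y)\le s_i(x,a^i)\le\sum_{j=1}^p s_i(x,a^j)=p\,s_i(x,u).$$
Hence $y\in\Phi(x,t)$, which proves (3.1).

The quantities $t_i$, $\omega_i$ and $z$ are affine expressions and need no constraints. The four steps use $6p$, $2p^2+2p$, $p+r+2m+2$ and $2p$ inequalities, respectively. Since $Y(x)$ is nonempty and bounded, $m+1\le p$. Lemmas 2.2 and 2.3 now give the stated size. In the rational case, $R$ is found by linear programming. □

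The same construction lets the follower take over any group of the leader's variables.

**Theorem 3.2.** *Suppose that the leader chooses $(x,\xi)\in X\times\Xi$, where $\Xi$ is a nonempty polytope given by $p'$ inequalities, and that $(H_1)$ holds on $X\times\Xi$. Put $q=p+p'$. Then*
$$x\mapsto\{(\xi,y):\xi\in\Xi,\ y\in\mathscr E(x,\xi)\}$$
*is 2-representable with size $2q^2+13q+r+2$, in polynomial time for rational data.*

*In particular, the feasible set of $(P)$ is the projection of the efficient set of a single linear program with two objectives and polynomial size.*

**Proof.** Run Steps 1, 2 and 4 on the polytope
$$W(x)=\{(\xi,y):\xi\in\Xi,\ y\in Y(x,\xi)\},$$
using its $q$ slacks and $q$ in place of $p$. In Step 3, keep the $\xi$-component of $z$ and retract its $y$-component onto $\mathscr E(x,\xi)$.

Lemma 2.1 allows its two points to have different leader decisions. Both inclusions of (3.1) therefore follow as before, and so does the count. For the last assertion, put all the leader's variables in $\xi$. □

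**Remark 3.1.** These theorems concern modelling power and do not give a faster algorithm. The numbers $\mu$ and $K$ have polynomial encoding length, but they may be exponentially large.

**Example 3.1.** Let $Y=\{y\in\mathbb R^3:y\ge0,\ e^{\mathrm T}y\le1\}$, and let the $3\times3$ matrix $C$ have $-1$ on the diagonal and $2$ elsewhere. Decreasing two positive coordinates by the same amount improves all three objectives. The weights $(4,1,1)$ and their permutations expose the three edges at the origin. So these three edges form $\mathscr E$.

Here a shorter sweep than Algorithm 3.1 is available. Take $0\le t\le4$, and $t-j\le w_j$, $0\le w_j\le3$ for $j=1,2,3$, with the two objectives $w_1+w_2+w_3\pm4t$. The efficient points are those with $w_j=\max\{t-j,0\}$. Their image under
$$y=(1-t+w_1,\ \ w_1-2w_2+w_3,\ \ w_3)$$
is exactly $\mathscr E$.

## 4. Characterization of the reaction maps

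In this section, a *polyhedron* is a finite union of polytopes.

**Theorem 4.1.** *Let $X$ be a nonempty polytope and let $S:X\rightrightarrows\mathbb R^k$.*

(1) *$S$ is 1-representable if and only if its graph is a polyhedron, its values are nonempty and convex, and it is lower semicontinuous.*

(2) *The following assertions are equivalent.*

- (a) *$S$ is $r$-representable for some $r$.*
- (b) *$S$ is 2-representable.*
- (c) *The graph of $S$ is a polyhedron, and there is a continuous $g:X\times[0,1]\to\mathbb R^k$ with $S(x)=g(x,[0,1])$ for all $x\in X$.*

The main implication is (c)⇒(b). The curves $g(x,\cdot)$ may be space-filling, and an ordinary PL approximation of $g$ need neither stay in $S(x)$ nor cover it. Three lemmas deal with this difficulty. We use elementary facts on triangulations from Rourke and Sanderson (1972, Chapters 1 and 2).

Suppose that the graph $G$ of $S$ is a polyhedron. Triangulate $G$ and $X$ so that the projection $\pi:G\to X$ is simplicial; this is possible for every PL map between polyhedra. Let $V$ be the vertex set of $G$, and put $\nu=|V|$. We identify $u\in G$ with its vector of barycentric coordinates in $\mathbb R^V$. Then $\pi$ is linear, and for $u,u'\in G$,
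$$\operatorname{supp}u\subset\operatorname{supp}u'\ \Longrightarrow\ [u,u']\subset G. \tag{4.1}$$
For $u\in G$ and $\kappa>0$, define the convex set
$$U(u,\kappa)=\{u'\in\mathbb R^V:\|u'-u\|<\kappa,\ \ u'_v>0\text{ for all }v\in\operatorname{supp}u\}.$$

Let $f:P\to X$ be a PL map on a polyhedron. We use the following terms.

- A *lift* is a continuous map $\varphi:P\to G$ with $\pi\varphi=f$.
- An *$\varepsilon$-deformation* of $\varphi$ is a homotopy of lifts that starts at $\varphi$ and stays at distance less than $\varepsilon$ from it.
- A *cone* $N=aL$ in $P$ is the union of a point $a$ and the segments $[a,w]$, where $w$ ranges over a polyhedron $L$ not containing $a$. We require that these segments meet only at $a$, that $f$ is affine on each of them, and that $N\setminus L$ is open in $P$.
- A property holds *near* a set if it holds on a neighbourhood of that set.

**Lemma 4.1.** *Let $N=aL$ be a cone in $P$, let $u\in G$ satisfy $\pi u=f(a)$, and put $U=U(u,\kappa)$. Let $\varphi$ be a lift with $\varphi(N)\subset U$. Let $(\psi_\tau)_{0\le\tau\le1}$ be a homotopy of lifts of $f|_L$ with values in $U$ and $\psi_0=\varphi|_L$. Then some $2\kappa$-deformation, stationary outside $N$, takes $\varphi$ to the lift given on $N$ by*
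$$\varphi'\big((1-\lambda)a+\lambda w\big)=(1-\lambda)u+\lambda\,\psi_{\min\{1,\,2-2\lambda\}}(w),\qquad w\in L,\ 0\le\lambda\le1. \tag{4.2}$$

**Proof.** Let $N_\alpha$ be $N$ shrunk towards $a$ in the ratio $\alpha$. Given $u'$ with $\pi u'=f(a)$, modify $\varphi$ on $N_\alpha$ by interpolating affinely, along each segment, between $u'$ at $a$ and the value of $\varphi$ at the other end.

For small $\alpha_0>0$, the support of $\varphi$ contains that of $\varphi(a)$ throughout $N_{\alpha_0}$. Perform four moves:

1. With $u'=\varphi(a)$, increase $\alpha$ from $0$ to $\alpha_0$.
2. Slide $u'$ along the segment from $\varphi(a)$ to $u$.
3. Increase $\alpha$ to $1$.
4. Replace $\psi_0(w)$ by $\psi_{\tau\min\{1,2-2\lambda\}}(w)$, with $\tau$ going from $0$ to $1$.

These moves are continuous and fix the values on $L$. All values remain in $G$ by (4.1), and the values on $N$ remain in $U$ by convexity. Every intermediate map is a lift, because $\pi$ is linear and $f$ is affine on the segments. □

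The next lemma is close to simplicial approximation for stratified spaces (see Douteau and Waas, 2021). We prove the form that we need.

**Lemma 4.2.** *Let the lift $\varphi$ be PL near a compact set $D\subset P$. Let $Q\subset P$ be a polyhedron and let $\varepsilon>0$. Then some $\varepsilon$-deformation of $\varphi$, stationary near $D$, ends in a lift that is PL near $Q$.*

**Proof.** We use induction on $\dim P$ and, for fixed $P$, on $l=\dim Q$. The case of an empty $Q$ is trivial. We concatenate finitely many deformations, each of which can be made arbitrarily small.

Enlarge $D$ to a polyhedron near which $\varphi$ is still PL. Choose a triangulation $T$ of $P$ in which $D$ and $Q$ are subcomplexes and $f$ maps each simplex affinely into a simplex of $X$. By induction, we can make $\varphi$ PL near the $(l-1)$-skeleton of $Q$, and we add this skeleton to $D$. It now suffices to treat one $l$-simplex $\sigma$ of $Q$ not contained in $D$, since we can then add $\sigma$ to $D$ and repeat.

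Choose a smaller concentric copy $\sigma'\subset\operatorname{ri}\sigma$ such that $\varphi$ is PL near $\sigma\setminus\operatorname{ri}\sigma'$. Here ri is the relative interior, and a copy of a point is the point itself. The support of $f$ in barycentric coordinates is constant on $\operatorname{ri}\sigma$. Hence the positive coordinates of $f$ on $\sigma'$ are at least some $\eta>0$.

Fix $0<\gamma<\eta/\nu$. Triangulate $\sigma'$ so finely that $\varphi$ oscillates by less than $\gamma/3$ on each simplex. For each small $l$-simplex $\delta$, let $a$ be its barycentre and put $\hat u=\varphi(a)$.

Over each vertex of $X$ in the support of $f(a)$, some coordinate of $\hat u$ exceeds $\gamma$. Transfer to that coordinate the mass of all coordinates over the same vertex that are smaller than $\gamma$. This gives $u\in G$ with
$$\pi u=f(a),\qquad\|u-\hat u\|<\nu\gamma,\qquad \hat u_v\ge\gamma\ \text{ for }v\in\operatorname{supp}u .$$
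Thus the open ball of radius $\gamma$ about $\hat u$ lies in $U(u,(\nu+1)\gamma)$.

By induction on $l$, a $\gamma/3$-deformation, stationary near $D\cup(\sigma\setminus\operatorname{ri}\sigma')$, makes $\varphi$ PL near the $(l-1)$-skeleton of the fine triangulation. Keep the points $\hat u$ and $u$ unchanged. The new $\varphi$ is at distance less than $2\gamma/3$ from $\hat u$ on $\delta$. Choose a concentric copy $\delta'\subset\operatorname{ri}\delta$ such that $\varphi$ is PL near $\delta\setminus\operatorname{ri}\delta'$.

Shrink the link of $\sigma$ in $T$ towards $a$, and call the result $\Lambda$. Consider the joins
$$N=\delta'*\Lambda,\qquad L=\partial\delta'*\Lambda .$$
Then $N=aL$ is a cone in $P$, and $N\cap\sigma=\delta'$. Indeed, inside each simplex of $T$ containing $\sigma$, the set $N$ is a simplex with face $\delta'$, and $N\setminus L$ is the part where all coordinates on $\delta'$ are positive.

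For a sufficiently small shrinking ratio, the cones belonging to different $\delta$ are disjoint from each other and from $D$. Moreover, $\|\varphi-\hat u\|<2\gamma/3$ on $N$.

Since $\dim L<\dim P$, induction gives a $\gamma/3$-deformation of $\varphi|_L$ that is stationary near $\partial\delta'$ and ends in a PL lift. Apply Lemma 4.1 with $\kappa=(\nu+1)\gamma$.

The map (4.2) is PL for $\lambda\le1/2$. For $w$ near $\partial\delta'$ and all $\lambda$, it is the cone over the PL map $\varphi|_L$, and there it joins the PL map $\varphi$ outside $N$. So the new lift is PL near $\delta'$. It is unchanged near the points of $\sigma$ outside the cones, hence it is PL near $\sigma$. The total displacement in treating $\sigma$ is less than $(2\nu+3)\gamma$, which is arbitrarily small. □

**Lemma 4.3.** *Let $\mathscr S$ be an equicontinuous family of lifts, $Q\subset P$ a polyhedron and $c:Q\to G$ a PL map. Suppose that at each point of $Q$ some member of $\mathscr S$ agrees with $c$. Then, for every $\varepsilon>0$, a finite family of PL lifts has the same property, and each of its members is obtained from a member of $\mathscr S$ by an $\varepsilon$-deformation.*

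**Proof.** We use induction on $\dim P$, starting from the empty polyhedron. By compactness, it suffices to treat a neighbourhood in $Q$ of a given point $a\in Q$.

Put $u=c(a)$. Choose $\gamma>0$ smaller than $\varepsilon/4$ and than every positive coordinate of $u$. Triangulate $P$ so that $a$ is a vertex, $Q$ is a subcomplex, and $f$ and $c$ are affine on simplices. Let $N=aL$ be the star of $a$, shrunk so that every member of $\mathscr S$ oscillates by less than $\gamma/3$ on $N$, and $c$ does so on $N\cap Q$.

Let $\mathscr S'$ consist of the members of $\mathscr S$ that agree with $c$ somewhere on $N\cap Q$. This family is nonempty, and its members are at distance less than $2\gamma/3$ from $u$ on $N$.

Apply the induction hypothesis to $L$, $L\cap Q$ and $\mathscr S'|_L$, with accuracy $\gamma/3$. We obtain finitely many PL lifts $\psi^j$ on $L$. By Lemma 4.2, we may suppose that there is at least one. Lemma 4.1 gives lifts $\varphi^j$ on $P$, obtained from members of $\mathscr S$ by $2\gamma$-deformations, such that
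$$\varphi^j\big((1-\lambda)a+\lambda w\big)=(1-\lambda)c(a)+\lambda\psi^j(w)\qquad(\lambda\le1/2).$$

We have $N\cap Q=a(L\cap Q)$, and $c$ is affine on the segments of this set. So at each point of $N\cap Q$ with $\lambda\le1/2$, some $\varphi^j$ agrees with $c$. By Lemma 4.2, an $\varepsilon/2$-deformation makes $\varphi^j$ PL on all of $P$ without changing it for $\lambda\le1/4$. □

**Proof of Theorem 4.1.** (2) The implication (b)⇒(a) is trivial.

(a)⇒(c). The graph is a polyhedron by Lemma 2.1. Let $W$ be a box containing all the feasible sets $Y(x)$ of the representing follower. For $(x,a)\in X\times W$, let $z$ minimize $(\|z-a\|,z_1,\dots,z_m)$ lexicographically over $Y(x)$. Then apply Step 3 of Algorithm 3.1 to $z$.

This chain computes a single-valued map $u(x,a)$. Its graph is compact by Lemmas 2.2 and 2.1, so it is continuous. Lemma 3.1 gives $u(x,W)=\mathscr E(x)$. Composing with a Peano curve from $[0,1]$ onto $W$, and with the coordinate projection, yields $g$.

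(c)⇒(b). The maps $x\mapsto(x,g(x,t))$, for $t\in[0,1]$, are lifts of the identity of $X$. They are equicontinuous, they are homotopic to each other through lifts, and their images cover $G$.

For each simplex $\rho$ of $G$, define an affine map $c^\rho:\pi(\rho)\to\rho$ by
$$c^\rho(x)_v=\frac{x_{\pi(v)}}{|\{v'\text{ vertex of }\rho:\pi(v')=\pi(v)\}|}\qquad(v\text{ a vertex of }\rho),$$
where $x_{\pi(v)}$ is a barycentric coordinate of $x$. Then $\pi c^\rho(x)=x$.

Apply Lemma 4.3 to every $c^\rho$. We obtain PL lifts $\varphi^1,\dots,\varphi^J$, all homotopic through lifts. If $u\in\rho$ and $x=\pi u$, then some $j$ satisfies $\varphi^j(x)=c^\rho(x)$. Since $u_v\le x_{\pi(v)}$, this gives
$$u\le\nu\,\varphi^j(x). \tag{4.3}$$

Concatenate homotopies between the $\varphi^j$, pausing at each of them. The result is a lift $\zeta:X\times[0,1]\to G$ of the first projection, with $\zeta(\cdot,t)=\varphi^j$ for $t$ near some $t_j$. By Lemma 4.2, we can make $\zeta$ PL while keeping $\zeta(\cdot,t_j)=\varphi^j$. Define
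$$\Phi(x,t)=\Big\{y:\ (x,y)=\sum_{v\in V}u_vv\ \text{ for some }u\text{ with }e^{\mathrm T}u=1,\ \ 0\le u\le\nu\,\zeta(x,t)\Big\}.$$

The choice $u=\zeta(x,t)$ is feasible. Every feasible $u$ is supported on a simplex of $G$, so $\Phi(x,t)\subset S(x)$. By (4.3), the sets $\Phi(x,t_j)$ cover $S(x)$. By Remark 2.1, a chain computes $\zeta$, and one further block with the zero objective computes $\Phi$. Lemmas 2.2 and 2.3 give (b).

(1) With one objective the values are convex, and the other necessary conditions follow from (c).

Conversely, describe each polytope of the graph by linear inequalities. Let $\mathscr A$ consist of the $y$-parts of their coefficient vectors and the negatives of these. For $a\in\mathscr A$, put
$$\beta_a(x)=\max\{a^{\mathrm T}y:y\in S(x)\}.$$
This function is continuous, since $S$ is lower semicontinuous with compact graph. It is piecewise affine, since the graph of $S$ is a polyhedron.

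Fix $x$. The convex set $S(x)$ is the union of the sections of the polytopes of the graph. Those sections whose dimension is $\dim S(x)$ already cover it, because their union is closed and dense. The implicit equalities of any one of them define the affine hull of $S(x)$. Each facet of $S(x)$ contains a facet of one of them. Therefore
$$S(x)=\{y:a^{\mathrm T}y\le\beta_a(x)\text{ for all }a\in\mathscr A\}.$$
Remark 2.1 and Lemma 2.2 complete the proof. □

**Remark 4.1.** A nonempty polyhedron is a continuous image of $[0,1]$ exactly when it is connected. Taking $X$ to be a point, we see that the projections of efficient sets of linear programs over nonempty polytopes are exactly the nonempty connected polyhedra.

**Example 4.1.** Connectedness is no longer enough once the leader has one variable. Let $\chi:\mathbb R\to\mathbb R^2$ be a PL map of period $1$ that runs once around the boundary of a triangle, injectively on $[0,1)$. For $x\in[-1,1]$ and $\theta\in[0,2]$, put
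$$\Gamma(x,\theta)=\Big(\chi(\theta),\ \min\{|x|,\theta\}+\min\{|x|,\max\{\theta-1,0\}\}\Big).$$
Replacing $\theta$ by $\theta+1$ raises the last coordinate by $|x|$. So $\Gamma(x,\cdot)$ is injective for $x\ne0$.

Let $S(x)=\Gamma(x,[0,1])$ for $x\le0$, and $S(x)=\Gamma(x,[0,2])$ for $x\ge0$. The two definitions agree at $0$. The graph is a polyhedron, the values are connected, and $S$ is Hausdorff continuous. Every point of the graph even lies on a continuous selection: keep $\theta$ constant modulo $1$.

Suppose that $g$ satisfies (c). Since $\chi$ is a covering map, the planar component of $g$ equals $\chi(\theta(x,t))$ for a continuous real function $\theta$. On each of the regions $x<0$ and $x>0$, this function differs from the arc parameter of $g(x,t)$ by a constant integer. Hence $\max_t\theta(x,t)-\min_t\theta(x,t)$ equals $1$ for $x<0$ and $2$ for $x>0$, which contradicts continuity at $0$. So $S$ is not $r$-representable for any $r$.

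## 5. All linear case

Now let $F$ be linear and all data rational. The pessimistic version of $(P)$ is
$$(P^{\mathrm{pes}})\qquad\operatorname*{Min}_{x\in X}\ \operatorname*{Max}_{y\in\mathscr E(x)}F(x,y).$$
Its decision problem asks, for a rational $\alpha$, whether some $x\in X$ satisfies $F(x,y)\le\alpha$ for all $y\in\mathscr E(x)$.

Aussel et al. (2026) proved $\Sigma_2^p$-completeness for pessimistic linear problems with several followers in equilibrium. Here the same level is reached with one leader variable and one follower with two objectives.

**Theorem 5.1.** *For rational instances satisfying $(H_1)$ and $(H_2)$, the decision problem of $(P^{\mathrm{pes}})$ has the following properties.*

(1) *It belongs to $\Sigma_2^p$. For $r=1$ it belongs to NP.*

(2) *It is $\Sigma_2^p$-hard for $X=[0,1]$ and $r=2$, even when the optimal value is known to be $0$ or $1$.*

**Proof.** (1) By Lemma 2.1, the set of unacceptable $x$ is a finite union of projections of sets
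$$\{(x,y)\in Z:\ s_J(x,y)=0,\ F(x,y)>\alpha\}.$$
By Motzkin's transposition theorem and Cramer's rule, each projection is described by weak and strict inequalities, each of polynomial encoding length.

Suppose that an acceptable $x$ exists. For each projection, select one inequality that $x$ violates. The negations of these inequalities, together with the description of $X$, form a consistent system all of whose solutions are acceptable. Each row has polynomial length, so the system has a solution of polynomial length, whatever the number of rows (Schrijver, 1986, Chapter 10). Strict rows are handled by maximizing a common margin bounded by $1$.

For fixed $x$, the maximum of $F$ over $\mathscr E(x)$ is attained at a vertex of $Y(x)$. Membership in $\mathscr E(x)$ is tested by one linear program. Hence the acceptability of $x$ is in coNP. For $r=1$, it is decided by two linear programs.

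(2) Let $\psi(\xi,\eta)$ be a Boolean formula in conjunctive normal form. Deciding whether some $\xi$ makes $\psi(\xi,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete (Stockmeyer, 1976).

Extend $\psi$ to a function $\Psi$ on the unit cube, reading conjunction as minimum, disjunction as maximum and the negation of $a$ as $1-a$. Put
$$d(\xi)=\max_i\min\{\xi_i,1-\xi_i\},\qquad H(\xi,\eta)=\min\big\{1,\ \max\{2\Psi(\xi,\eta)-1,0\}+2d(\xi)\big\}.$$

Obtain $\xi(x)$ from $x\in[0,1]$ and $\eta(t)$ from $t\in[0,1]$ as in Step 1 of Algorithm 3.1. Both paths pass through all binary vectors. A chain of polynomial size computes $H(\xi(x),\eta(t))$. By Lemmas 2.2 and 2.3, we obtain in polynomial time a follower with two objectives, one of whose coordinates ranges on $\mathscr E(x)$ exactly over
$$\{H(\xi(x),\eta(t)):t\in[0,1]\}.$$
Let $F$ be that coordinate.

Suppose that $\psi(\xi,\cdot)$ is unsatisfiable for a binary $\xi$, and choose $x$ with $\xi(x)=\xi$. Then $\Psi(\xi,\eta)\le1/2$ for every $\eta$ in the cube, since otherwise rounding $\eta$ would satisfy the formula. As $d(\xi)=0$, the optimal value is $0$.

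In the opposite case, take any $x$ and round $\xi(x)$ to a nearest binary vector $\hat\xi$. Choose $t$ such that $\eta(t)$ is binary and satisfies $\psi(\hat\xi,\cdot)$. Then $\Psi(\xi(x),\eta(t))\ge1-d(\xi(x))$, so $H=1$. The optimal value is therefore $1$. □
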